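# Eleven Sources but Not Four: Limits of Equal-power Source Localization in Separable Fields without Energy-decay Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Mitra localize one or two equal-power sources in the plane when each source generates a field proportional to $u(x)u(y)$ about its position, with $u$ unknown, symmetric and unimodal. This paper determines how far the number of sources can be raised. For a known number $K$ of distinct sources, the aggregate field determines the locations for every configuration and every $u$ if and only if $K\in\{1,2,3,5,7,11\}$. For any other $K$, the worst-case error of every estimator stays bounded away from zero, even with unlimited noise-free samples. For the six listed values, if the sources are separated and the field is Lipschitz and supported in the sampled area, then $M$ uniform samples with noise variance $\sigma^2$ give mean squared error $O(M^{-2}+\sigma^2/M)$. Allowing unknown unequal positive powers removes exactly one number, 11, from the list. For equal powers in three dimensions, the list has 25 entries and ends at 49. In $d$ dimensions its last entry is of order $3^d$.

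## I. Introduction

Energy-based localization is difficult when the propagation law is unknown, as is common under water. Chen and Mitra [1] replace that law by structural assumptions: the sources have equal power and share a separable, symmetric and unimodal signature. They give algorithms for one and two sources. They also bound the single-source error, under an assumption on singular vectors that is supported by simulation. Their later work [2] treats radial fields and gives an algorithm for any number of sources, but its error bounds again concern one source.

The closest uniqueness results come from statistics. Hunter, Wang and Hettmansperger [3] characterize the identifiable mixtures of up to three translates of an unknown symmetric law on the line. Gassiat and Rousseau [4] identify planar mixtures with an unknown product kernel when the matrix of weights is nonsingular. Gassiat, Le Corff and Lehéricy [5] require instead that the transform of the signal not vanish identically on any axis-parallel complex line. The conditions in [4] and [5] restrict both the true and the competing configuration, and they already fail for two sources on a horizontal line.

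This paper asks for which $K$ no condition on the configuration is needed. The answer is not a threshold. Four sources can be impossible to localize, while five, seven or eleven are always determined by their field. The contributions are as follows.

- We find all identifiable numbers of equal-power sources in dimension $d\le3$. They are the positive integers that are not sums of the numbers $2^{d-j}3^j$, $0\le j\le d$.
- We find all identifiable numbers in the plane when the powers are unknown, positive and possibly unequal.
- For separated equal-power planar sources with a Lipschitz signature of bounded support, we give an error bound for each identifiable $K$. For each other $K$ we give an explicit error floor.

Several tools are borrowed. The functional equation behind Lemma 2 appears in [4]. Unique factorization is used as Rosenblatt and Seymour [6] use it for homometric sets. Our examples move the factor $z^2-z+1$ between two convolution factors, as in the Sicherman dice [7]. The moment estimator uses nearest-neighbor control variates, as in [8]. The main new step is Lemma 3. It is a multidimensional relative of the theorem of Lam and Leung [9] on the number of terms in a vanishing sum of roots of unity.

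Section II states the model. Section III determines the identifiable numbers, and Section IV treats random samples. Section V gives examples and Section VI concludes. The longer proofs are in the Appendix.

## II. System Model

Let $S=\{\mathbf s_1,\dots,\mathbf s_K\}$ consist of $K$ distinct points of $\mathbb R^d$. The aggregate power field is

$$h(\mathbf x)=\alpha\sum_{k=1}^K\prod_{j=1}^d u(x_j-s_{kj}).\tag{1}$$

The number $K$ and the coordinate axes are known. The set $S$, the power $\alpha>0$ and the signature $u$ are unknown. A signature is *admissible* if it is

- a) nonnegative,
- b) symmetric, $u(x)=u(-x)$,
- c) strictly decreasing on $\{x\ge0:u(x)>0\}$,
- d) Lipschitz, and
- e) normalized, $\int u^2=1$.

For $d=2$ this is the model of [1], relaxed to permit bounded support as in [2]. Theorems 1 and 2 also hold under the original requirement that $u'(x)<0$ for all $x>0$.

**Definition 1 (Identifiability).** The number $K$ is *identifiable* if any two models (1) with $K$ sources and the same field on $\mathbb R^d$ have the same set $S$. Otherwise $K$ is *ambiguous*.

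The localization error is measured by the metric $\mathcal E$, where $\mathcal E(S,S')^2$ is the minimum of $\frac1K\sum_k\|\mathbf s_k-\mathbf s_k'\|^2$ over all labelings.

## III. Factorization Analysis for Multiple Source Localization

Let $\mathcal N_d$ be the set of nonnegative integer combinations of $2^{d-j}3^j$, $0\le j\le d$. Then $\mathcal N_0=\mathbb N=\{0,1,2,\dots\}$ and

$$\mathcal N_d=3\mathcal N_{d-1}+2^d\mathbb N=2\mathcal N_{d-1}+3^d\mathbb N.\tag{2}$$

### A. Construction of Indistinguishable Configurations

For $t>0$, put

$$I_2=\{\pm\tfrac{3t}2\},\quad I_3=\{0,\pm2t\},\qquad I_2'=\{\pm\tfrac t2\},\quad I_3'=\{0,\pm t\}.$$

**Lemma 1 (Exchange of a factor).** *Let $v(x)=u(x-t)-u(x)+u(x+t)$. Then*

$$\sum_{a\in I_r}u(x-a)=\sum_{a\in I_r'}v(x-a),\qquad r=2,3.\tag{3}$$

*After normalization, both $u$ and $v$ are admissible in the following two cases.*

1. *$u(x)=e^{-\gamma x^2}$ and $0<\gamma t^2\le1/6$.*
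2. *$u(x)=w(x-\frac t2)+w(x+\frac t2)$ and $t\le1/6$, where $w(x)=\cos^2(2\pi x/3)$ for $|x|\le3/4$ and $w=0$ elsewhere. Here both normalized signatures vanish outside $[-1,1]$ and are $4$-Lipschitz.*

Multiply (3) over the coordinates. The block $I_{r_1}\times\dots\times I_{r_d}$ with signature $u$ has the same field as the block $I'_{r_1}\times\dots\times I'_{r_d}$ with signature $v$. Both blocks contain $r_1\cdots r_d$ sources.

The same pair $(u,v)$ serves all blocks, so we may center any collection of blocks at distinct points of a grid of pitch $5t$. This gives two different configurations with the same size and the same field. Normalization only changes the two powers. Hence **every positive $K\in\mathcal N_d$ is ambiguous.**

### B. The Structure of an Ambiguity

In this subsection the sources may have arbitrary powers $\alpha_k>0$.

Write $z^x$ for the function $e^{x\xi}$. An *exponential sum* is a finite complex linear combination of the monomials $z^x$, $x\in\mathbb R$. Any finite family of such sums has its exponents in a finitely generated group $\Gamma\subset\mathbb R$. The sums with exponents in $\Gamma$ form a Laurent polynomial ring $\mathbb C[\Gamma]$. This ring has unique factorization, and its units are the sums with one term.

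The *transform* of a configuration is $F(\boldsymbol\xi)=\sum_k\alpha_ke^{\mathbf s_k\cdot\boldsymbol\xi}$. The *line sum* of a line $\ell$ parallel to the $j$th axis is $\sum_{\mathbf s_k\in\ell}\alpha_kz^{s_{kj}}$.

**Definition 2 (Degeneracy).** A configuration is *degenerate* if a single non-unit exponential sum divides all its line sums, in all $d$ directions.

**Lemma 2 (Common factor).** *Let configurations $S,S'$ have transforms $F,G$.*

1. *If they generate the same field with admissible signatures, then there are a constant $c\neq0$ and coprime exponential sums $P,Q$, with $P/Q$ even, such that*

$$F(\boldsymbol\xi)\prod_jQ(\xi_j)=c\,G(\boldsymbol\xi)\prod_jP(\xi_j).\tag{4}$$

2. *Whenever (4) holds with such $P$ and $Q$, the sum $P$ divides every line sum of $S$, and $Q$ divides every line sum of $S'$. If $S\ne S'$, then $P$ and $Q$ are not both units, so $S$ or $S'$ is degenerate.*

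### C. The Identifiable Numbers

We return to equal powers. A degenerate set need not be a union of the blocks above. For $d\le3$, however, its size is always the size of such a union.

**Lemma 3 (Size of a degenerate set).** *Let $S\subset\mathbb R^d$ be a degenerate configuration of $K$ equal-power sources. Then $K\ge2^d$, and $K\ge3^d$ if $K$ is odd. If $d\le3$, then $K\in\mathcal N_d$.*

Lemmas 2 and 3 show that for $d\le3$ every ambiguous $K$ lies in $\mathcal N_d$. Together with Section III-A, this proves the main result.

**Theorem 1 (Identifiable numbers of equal-power sources).** *In model (1) with $d\le3$, a number $K\ge1$ is identifiable if and only if $K\notin\mathcal N_d$. In the plane the identifiable numbers are*

$$1,\ 2,\ 3,\ 5,\ 7,\ 11.$$

*In three dimensions they are the odd numbers up to $25$, together with*

$$2,\ 4,\ 6,\ 10,\ 14,\ 22,\ 29,\ 31,\ 33,\ 37,\ 41,\ 49.$$

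**Corollary 1 (Any dimension).** *In model (1), the smallest ambiguous number is $2^d$. The largest identifiable number lies between $3^d-2$ and $g_d=3^{d+1}-2^{d+2}$.*

*Proof.* By Section III-A and Lemmas 2 and 3, it remains to show that every integer $K>g_d$ lies in $\mathcal N_d$. We have $g_0=-1$ and $g_d=2g_{d-1}+3^d$. Write $K$ as $2K'$ or $2K'+3^d$. Then $K'>g_{d-1}$, and induction with (2) applies. ∎

These are worst-case statements. Planar sources with distinct $x$-coordinates and distinct $y$-coordinates are determined for every known $K$. Indeed, by (4) the kernels $F(\xi,\eta)$ and $G(\xi,\eta)$ then both have rank $K$. Both configurations therefore have one source per row, and neither is degenerate.

### D. Unequal Powers

**Theorem 2 (Identifiable numbers with unequal powers).** *Let $d=2$, and let the $K$ sources in (1) have arbitrary unknown powers $\alpha_k>0$. Then $K$ is identifiable if and only if $K\in\{1,2,3,5,7\}$.*

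Thus eleven is the only number of planar sources whose identifiability depends on the equal-power assumption of [1].

## IV. Cumulant Analysis for Localization from Samples

Let $d=2$ and let the powers be equal. We make two assumptions. The first includes an exact form of the assumption in [1] that negligible energy leaves the sampled area.

- A1) The sources lie in $[-1,1]^2$ and $\alpha\ge1$. The signature is $K_u$-Lipschitz and vanishes outside $[-1,1]$. Hence $h$ is supported in $\mathcal A=[-2,2]^2$.
- A2) The sources are at least $\Delta>0$ apart.

Let $\mathcal C$ be the compact set of such configurations. We observe $h^{(l)}=h(\mathbf z^{(l)})+e^{(l)}$ at $M\ge2$ independent uniform points $\mathbf z^{(l)}=(x^{(l)},y^{(l)})$ of $\mathcal A$. The errors $e^{(l)}$ are independent of each other and of the points. They have mean zero and variance at most $\sigma^2$.

### A. Location Estimator Exploiting Invariant Cumulants

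For a distribution on the plane with joint cumulants $\kappa_{ij}$, let $\Psi$ list the following quantities of total order $1$ to $n=2K^3$:

$$\kappa_{ij}\ \ (i,j\ge1),\qquad\kappa_{i0}-\kappa_{0i},\qquad\kappa_{i0}\ \ (i\text{ odd}).$$

The normalized field $h/\int h$ is the density of a uniform point of $S$ plus an independent vector with i.i.d. symmetric coordinates. Cumulants add, and $\Psi$ vanishes on the second summand. So the field has the same value $\Psi(S)$ as the uniform distribution on $S$, whatever $u$ is.

Let $M_1=\lfloor M/2\rfloor$, and let $\tilde h(\mathbf z)$ be the measurement at the nearest of the first $M_1$ points. For $i+j\le n$, estimate $m_{ij}=\int x^iy^jh$ by

$$\hat m_{ij}=\int_{\mathcal A}x^iy^j\tilde h+\frac{16}{M-M_1}\sum_{l>M_1}(x^{(l)})^i(y^{(l)})^j\big(h^{(l)}-\tilde h(\mathbf z^{(l)})\big).\tag{5}$$

Clip the ratios $\hat m_{ij}/\hat m_{00}$ to $[-2^n,2^n]$, using $0$ if $\hat m_{00}=0$. Substitute them into the moment–cumulant formulas to obtain $\hat\Psi$. The estimator is

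$$\hat S\in\arg\min_{S'\in\mathcal C}\|\Psi(S')-\hat\Psi\|.\tag{6}$$

### B. Error Bound and Error Floor

**Lemma 4 (Stable inversion).** *On any compact family of nondegenerate configurations of $K$ distinct equal-power planar sources, there is a constant $C$ such that $\mathcal E(S,S')\le C\|\Psi(S)-\Psi(S')\|$.*

**Theorem 3 (Localization error).** *Consider the planar equal-power models satisfying A1 and A2.*

1. *If $K\in\{1,2,3,5,7,11\}$, the estimator (6) satisfies*
$$\mathbb E\,\mathcal E(\hat S,S)^2\le C\Big(\frac1{M^2}+\frac{\sigma^2}M\Big)$$
*on all these models, where $C$ depends only on $K$, $\Delta$ and $K_u$.*

2. *For every other $K$, if $K_u\ge4$ and $\Delta\le1/(3\sqrt K)$, every estimator satisfies*
$$\mathbb E\,\mathcal E(\hat S,S)^2\ge\frac1{41K}$$
*on one of these models, even if it is given the whole field without noise.*

The constant $C$ comes from compactness and is not explicit. We do not claim that the exponent of $M^{-2}$ is optimal, or that (6) is cheap to compute.

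## V. Numerical Examples

The simulations of [1] use $u(x)\propto e^{-20x^2}$. With $t=0.09$, Lemma 1 gives the admissible signature

$$v(x)\propto e^{-20x^2}\big(2e^{-0.162}\cosh(3.6x)-1\big).$$

With suitable common powers, the two configurations in each row generate exactly the same field.

| $K$ | Sources with signature $u$ | Sources with signature $v$ |
|---|---|---|
| 4 | $\{\pm0.135\}^2$ | $\{\pm0.045\}^2$ |
| 6 | $\{\pm0.135\}\times\{0,\pm0.18\}$ | $\{\pm0.045\}\times\{0,\pm0.09\}$ |
| 9 | $\{0,\pm0.18\}^2$ | $\{0,\pm0.09\}^2$ |

In the first row $\mathcal E^2=0.0162$. Every estimator therefore has mean squared error at least $0.0162/4>4\times10^{-3}$ on one of the two models, for every $M$.

## VI. Conclusions

In the planar model of [1], localization of all configurations extends from two sources to three, five, seven and eleven, and to no other number. We also obtained the exact lists for unequal powers in the plane and for equal powers in three dimensions. For $d\ge4$ we have only the bounds of Corollary 1 and Lemma 3. We do not know whether every ambiguous number then lies in $\mathcal N_d$.

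## Appendix

### A. Proof of Lemma 1

With $T$ denoting the shift by $t$, identity (3) follows from

$$(T^{1/2}+T^{-1/2})(T-1+T^{-1})=T^{3/2}+T^{-3/2},$$

$$(T+1+T^{-1})(T-1+T^{-1})=T^2+1+T^{-2}.$$

In case 1, $v(x)=e^{-\gamma x^2}(\lambda\cosh(2\gamma tx)-1)$ with $\lambda=2e^{-\gamma t^2}\ge5/3$, so $v>0$. Also

$$\frac{d^2}{dy^2}\log(\lambda\cosh y-1)=\frac{\lambda^2-\lambda\cosh y}{(\lambda\cosh y-1)^2}\le\frac\lambda{\lambda-1}\le\frac52.$$

Hence $(\log v)''\le-2\gamma+10\gamma^2t^2<0$. Since $v$ is even, $v'(x)<0$ for $x>0$. The other properties are clear.

In case 2, put $w_c(x)=w(x-c)+w(x+c)$. Then $u=w_{t/2}$ and $v=w_{3t/2}$, so $c\le1/4$ for both and the support lies in $[-1,1]$. On $[0,c]$,

$$w_c(x)=1+\cos(4\pi c/3)\cos(4\pi x/3),$$

which is strictly decreasing. Beyond $c$, both summands are nonincreasing, and the first decreases strictly until it vanishes. Finally, $|w_c'|\le4\pi/3$ and $\int w_c^2\ge2\int w^2=9/8$. The normalized Lipschitz constant is therefore below $4$. ∎

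### B. Proof of Lemma 2

*Part 1.* Let the signatures be $u$ and $v$. Taking $L^2$ Fourier transforms gives

$$F(i\boldsymbol\omega)\prod_j\hat u(\omega_j)=G(i\boldsymbol\omega)\prod_j\hat v(\omega_j)\quad\text{a.e.}$$

The set $W=\{\hat u\ne0\}$ is symmetric and has positive measure, and $\hat v/\hat u$ is even on it. Put $R=F/G$. Then $R(i\boldsymbol\omega)=\prod_j(\hat v/\hat u)(\omega_j)$ a.e. on $W^d$.

So, for almost all arguments in $(iW)^d$, the function $R$ is invariant under permutations and sign changes of the coordinates, and

$$R(\boldsymbol\xi)R(\boldsymbol\eta)^{d-1}=\prod_jR(\eta_1,\dots,\eta_{j-1},\xi_j,\eta_{j+1},\dots,\eta_d).$$

After clearing denominators, these are analytic identities on sets of positive measure. They therefore hold identically.

Since $F(\mathbf 0),G(\mathbf 0)>0$, we may set $\boldsymbol\eta=\mathbf 0$. Write the even function $R(\xi,0,\dots,0)$ as $P/Q$ in lowest terms in $\mathbb C[\Gamma]$, where $\Gamma$ contains all source coordinates. This gives (4).

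*Part 2.* View $\mathbb C[\Gamma^d]$ as a Laurent polynomial ring over the $j$th copy of $\mathbb C[\Gamma]$. The prime factors of $P(\xi_j)$ stay prime in this ring. They divide neither $Q(\xi_j)$, by coprimality, nor $Q(\xi_i)$ for $i\ne j$, whose coefficients are constants. By (4), $P(\xi_j)$ divides $F$. It thus divides the coefficients of $F$, which are the line sums in direction $j$. The same argument applies to $Q$ and $G$.

If $P$ and $Q$ are both units, then $P/Q$ is a multiple of some $z^x$, and evenness forces $x=0$. Then $F$ is proportional to $G$, and $S=S'$. ∎

### C. Proof of Lemma 3

Take all powers equal to $1$. Let $P_0\in\mathbb C[\Gamma]$ be an irreducible element dividing every line sum. It divides no monomial, so every occupied axis-parallel line holds at least two sources.

Each nonempty slice $x_1=\text{const}$ is degenerate in dimension $d-1$, with the same $P_0$. If every occupied line holds at least $r$ sources, there are at least $r$ slices, and induction gives $K\ge r^d$. In particular $K\ge2^d$.

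Steps 1–4 treat the case in which $P_0$ divides a binomial $z^x\pm z^{x'}$ with $x\ne x'$ in $\Gamma$. Step 5 treats the remaining case.

#### 1) Reduction to roots of unity

Here $P_0$ divides $z^{2(x-x')}-1$. Write $2(x-x')=m\gamma$, where $m\ge2$ and $\gamma$ belongs to a basis of $\Gamma$. The irreducible factors of $z^{m\gamma}-1$ are $z^\gamma-\zeta$ with $\zeta^m=1$. Up to a unit, $P_0$ is one of them.

Substituting $\zeta$ for $z^\gamma$, and $1$ for the other basis monomials, sends $P_0$ to zero. It sends each $z^x$ to an $m$th root of unity $p(x)$. Hence, for every line $\ell$ in direction $j$,

$$\sum_{\mathbf s_k\in\ell}p(s_{kj})=0.\tag{7}$$

#### 2) A coloring of the roots

Let $\zeta_m=e^{2\pi i/m}$ and $\mathbb F_4=\{0,1,\theta,\theta^2\}$. We construct an additive map $\chi:\mathbb Z[\zeta_m]\to\mathbb F_4$ that is nonzero on every $m$th root of unity.

First let $q$ be a power of a prime $r$. The minimal polynomial of $\zeta_q$ is $\sum_{i=0}^{r-1}X^{iq/r}$. So the integer relations among the $q$th roots of unity are generated by the sums over cosets of the group of $r$th roots. On each coset, assign the values $(1,1)$ if $r=2$, and $(1,\theta,\theta^2,1,\dots,1)$ if $r$ is odd. These values add to zero in $\mathbb F_4$, so they define an additive map $\chi_q$ on $\mathbb Z[\zeta_q]$.

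The ring $\mathbb Z[\zeta_m]$ is the tensor product of the rings $\mathbb Z[\zeta_q]$ over the maximal prime powers $q$ dividing $m$. The product of the maps $\chi_q$ is multilinear, so it defines $\chi$. It is nonzero on every $m$th root because $\mathbb F_4$ is a field.

Define the color $b(x)\in\mathbb F_3$ by $\chi(p(x))=\theta^{b(x)}$.

#### 3) The color counts

For $\mathbf b\in\mathbb F_3^d$, let $N(\mathbf b)$ count the sources whose coordinates have colors $\mathbf b$. We claim that

$$N(\mathbf b)=\sum_{J\subseteq\{1,\dots,d\}}2^{|J|}f_J(\mathbf b),\tag{8}$$

where each $f_J$ is integer-valued and depends only on the coordinates in $J$.

Let $X$ be the set of all source coordinates, and put

$$L=\Big\{\mathbf c\in\mathbb Z^X:\sum_xc_xp(x)=0\Big\}.$$

For $\mathbf c\in L$, let $n_b$ be the sum of its entries of color $b$. Applying $\chi$ gives $n_0+n_1\theta+n_2\theta^2=0$. Thus $n_0,n_1,n_2$ have the same parity. We may write $n_b=\epsilon+2f(b)$ with integers $\epsilon$ and $f(b)$.

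The group $\mathbb Z^X/L$ embeds in $\mathbb C$, so it is free. There is therefore an integer projection $\Pi$ of $\mathbb Z^X$ onto $L$. By (7), the indicator array of $S$ in $(\mathbb Z^X)^{\otimes d}$ is fixed by $\Pi$ acting along any one axis. It is then fixed by $\Pi^{\otimes d}$, so it is a sum of tensors $\mathbf c_1\otimes\dots\otimes\mathbf c_d$ with all $\mathbf c_j\in L$.

Summing over color classes shows that $N$ is a sum of products $\prod_j(\epsilon_j+2f_j(b_j))$. Expanding them proves (8).

In particular, all $3^d$ counts have the same parity. If $K$ is odd, they are all odd, so $K\ge3^d$.

#### 4) Splitting along nested codes

Let $d\le3$. For $0\le k\le d$, consider the Reed–Solomon code

$$C_k=\{(f(0),\dots,f(d-1)):f\in\mathbb F_3[x],\ \deg f<k\}.$$

These codes increase from $C_0=\{\mathbf 0\}$ to $C_d=\mathbb F_3^d$. By interpolation, any $k$ coordinates are uniformly distributed on each coset of $C_k$.

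We show by induction that $N(D)=\sum_{\mathbf b\in D}N(\mathbf b)$ lies in $\mathcal N_k$ for every coset $D$ of $C_k$. For $k=0$ this says that the counts are nonnegative.

For $k\ge1$, split $D$ into three cosets $D_0,D_1,D_2$ of $C_{k-1}$. A term of (8) with $|J|<k$ contributes equally to all three. A term with $|J|\ge k$ contributes multiples of $2^k$. The three numbers $N(D_i)$ are therefore congruent modulo $2^k$, and

$$N(D)\in3\min_iN(D_i)+2^k\mathbb N\subseteq3\mathcal N_{k-1}+2^k\mathbb N=\mathcal N_k.$$

Taking $k=d$ gives $K\in\mathcal N_d$.

#### 5) The case without a binomial

Suppose that $P_0$ divides no binomial $z^x\pm z^{x'}$. Every occupied line then holds at least three sources, so $K\ge3^d$. This settles the odd bound and the case $d=1$.

Let $\nu\ge3$ be the number of nonempty slices $x_1=\text{const}$, and suppose first that $\nu\le4$. Two occupied lines in the first direction each meet at least three of these slices in a source. The difference of their line sums thus has at most two terms, with coefficients $\pm1$. It is divisible by $P_0$, so it is zero. Hence all slices are identical when $\nu\le4$.

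For $d=2$, either $K\in\{3k,4k\}$ with $k\ge3$, or $\nu\ge5$ and $K\ge15$. Therefore

$$K\in\{9,12\}\quad\text{or}\quad K\ge15,\tag{9}$$

and all these numbers lie in $\mathcal N_2$.

For $d=3$, the size of every slice obeys (9). If $\nu\le4$, then $K\in3\mathcal N_2\cup4\mathcal N_2\subseteq\mathcal N_3$. If $\nu\ge5$, then $K\ge45$, and the only such number outside $\mathcal N_3$ is $49$. A slice of size at least $15$ would give $K\ge51$. Otherwise all slices have size $9$ or $12$, and $3$ divides $K$. So $K\ne49$. ∎

### D. Proof of Theorem 2

#### 1) All numbers except seven

Every positive $K\in\mathcal N_2$ is ambiguous by Section III-A.

For $K=11$, center three blocks at $(0,0)$, $(t,t)$ and $(3t,-3t)$. The three translates of $I_2\times I_2$ overlap only at $(\frac{3t}2,-\frac{3t}2)$. Those of $I_2'\times I_2'$ overlap only at $(\frac t2,\frac t2)$. Each configuration has eleven sources, one of double power, and the fields agree by (3).

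In a degenerate configuration, each occupied row and column holds at least two sources. Hence $K\le\lfloor K/2\rfloor^2$, which excludes $K=1,2,3,5$. By Lemma 2 these numbers are identifiable.

#### 2) The form of a seven-source ambiguity

Suppose that $S\ne S'$ have seven sources each and the same field. Take $P,Q$ from (4), and put $\varphi=Q/P$. The *width* of an exponential sum is its largest exponent minus its smallest. Exchanging $S$ and $S'$ if needed, assume that $P$ is at least as wide as $Q$. Then $P$ is not a unit.

So $S$ is degenerate. It must be a $3\times3$ grid with two holes, in different rows and different columns. Translate both configurations so that the full row and full column of $S$ cross at the origin. Let $(a_1,b_1)$ and $(a_2,b_2)$ be the two sources off the axes, so that $a_1\ne a_2$ and $b_1\ne b_2$.

Since $\varphi$ is even and in lowest terms, $P(-\xi)$ is a unit multiple of $P(\xi)$. If $P$ divides $\lambda+\mu z^a$ with $\lambda,\mu>0$, it therefore also divides $\mu+\lambda z^a$. It then divides $\lambda^2-\mu^2$, so $\lambda=\mu$.

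Apply this to the four lines with two sources. We find that $P$ divides each $1+z^{a_i}$ and $1+z^{b_i}$, and that the sources $(a_i,0)$, $(a_i,b_i)$, $(0,b_i)$ share a power $\beta_i$. Reducing the full row modulo $P$ shows that the origin has power $\beta_1+\beta_2$. Writing $z_j^x=e^{x\xi_j}$, we obtain

$$F=\sum_{i=1}^2\beta_i(1+z_1^{a_i})(1+z_2^{b_i}).$$

As in Appendix C.1, $P$ has a factor $z^\gamma-\zeta$, and hence a complex zero $\xi_0$. Both $a_1\xi_0$ and $a_2\xi_0$ are odd multiples of $\pi\sqrt{-1}$. So there is $g>0$ for which $a_1/g$ and $a_2/g$ are coprime odd integers. Write $g=k_1a_1+k_2a_2$ with integers $k_1,k_2$. Then $k_1+k_2$ is odd, so $P$ divides $1+z^g$. Define the exponential sums

$$f=(1+z^g)\varphi,\qquad E_i=\frac{1+z^{a_i}}{1+z^g}.$$

The coefficients of $f$ are symmetric about $g/2$, and its width is at most $g$. Define $\tilde g,\tilde f,\tilde E_i$ in the same way from $b_1,b_2$. Then (4) becomes

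$$cG=f(\xi_1)\tilde f(\xi_2)H,\qquad H=\sum_{i=1}^2\beta_iE_i(\xi_1)\tilde E_i(\xi_2).\tag{10}$$

#### 3) The contradiction

Suppose first that $P$ is strictly wider than $Q$. Then $f$ and $\tilde f$ have widths less than $g$ and $\tilde g$. The terms of $H$ therefore produce disjoint copies of $f\tilde f$ in (10). Since $G$ has positive coefficients, the coefficients of $H$ all have one sign.

The sum $E_i$ has $|a_i|/g$ consecutive terms $\pm z^{kg}$. Their sign is $(-1)^k$ for $k\ge0$ and $(-1)^{k+1}$ for $k<0$, independently of $i$. The same holds for $\tilde E_i$, so nothing cancels in $H$. All four sums must then be monomials. Thus $H$ has two terms and $|S'|$ is even, a contradiction.

Suppose now that the widths are equal. Then $Q$ is not a unit, so $S'$ also has exactly three $x$-coordinates. Since $\tilde E_1$ and $\tilde E_2$ are linearly independent, (10) shows that each $fE_i$ is a linear combination of the row sums of $S'$. Its extreme exponents are $0$ and $a_i$.

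The $x$-coordinates of $S'$ are therefore $0,a_1,a_2$, and all exponents of $fE_1$ lie in $g\mathbb Z$. A term of $f$ with exponent in $(0,g)$ would violate this. By symmetry, $f$ is a constant multiple of $1+z^g$. Then $\varphi$ is constant, which is impossible because $P$ is a non-unit coprime to $Q$. ∎

### E. Proof of Lemma 4

We use the following fact. Consider a sum of at most $2K^3$ exponentials with constant coefficients, or of at most $K^3$ exponentials with affine coefficients. If its Taylor coefficients at the origin vanish through order $n$, then it is zero. Indeed, on each line through the origin it solves a linear differential equation of order at most $n$ with zero initial data.

Take unit powers, and put $A(\xi)=F(\xi,0)$ and $B(\xi)=G(\xi,0)$.

#### 1) Injectivity

Suppose that $\Psi(S)=\Psi(S')$. Through order $n$, we have $\log F-\log G=\psi(\xi)+\psi(\eta)$ for an even polynomial $\psi$ with $\psi(0)=0$. Setting $\eta=0$ identifies $\psi$ with $\log(A/B)$ through that order. By the fact above,

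$$F(\xi,\eta)B(\xi)B(\eta)=G(\xi,\eta)A(\xi)A(\eta),\qquad A(\xi)B(-\xi)=A(-\xi)B(\xi).$$

Reducing $A/B$ to lowest terms gives (4). Neither configuration is degenerate, so $S=S'$.

#### 2) Injectivity of the derivative

Suppose that source velocities $(\dot x_k,\dot y_k)$ lie in the kernel of the derivative of $\Psi$ at $S$. The derivative of $F$ is $\xi F_1+\eta F_2$, where

$$F_1=\sum_k\dot x_ke^{x_k\xi+y_k\eta},\qquad F_2=\sum_k\dot y_ke^{x_k\xi+y_k\eta}.$$

Put $A_1(\xi)=F_1(\xi,0)$. As in Step 1, through order $n$ the function $\xi A_1(\xi)/A(\xi)$ is even and

$$\frac{\xi F_1+\eta F_2}F=\frac{\xi A_1(\xi)}{A(\xi)}+\frac{\eta A_1(\eta)}{A(\eta)}.$$

After clearing denominators, the fact above makes both statements exact. Distinct exponentials are linearly independent over the polynomials, so

$$F_1A(\xi)=FA_1(\xi),\qquad F_2A(\eta)=FA_1(\eta).\tag{11}$$

The reduced denominator of $A_1/A$ thus divides every line sum of $S$, in both directions. By nondegeneracy it is a unit, so $A$ divides $A_1$. Every exponent of $A_1$ is an exponent of $A$. Comparing extreme exponents shows that $A_1/A$ is constant, and evenness makes this constant zero. By (11), $F_1=F_2=0$. The sources are distinct, so all velocities vanish.

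#### 3) Compactness

If the lemma fails, there are pairs with $\|\Psi(S_r)-\Psi(S_r')\|<\mathcal E(S_r,S_r')/r$ for $r=1,2,\dots$. Label each pair optimally, regard the configurations as vectors in $\mathbb R^{2K}$, and pass to convergent subsequences. By Step 1, both sequences tend to the same $S$. Since $\Psi$ is a polynomial map, any limit point of $(S_r-S_r')/\|S_r-S_r'\|$ is a unit vector in the kernel of its derivative at $S$. This contradicts Step 2. ∎

### F. Proof of Theorem 3

#### 1) Upper bound

Below, $C$ denotes constants depending only on $K,\Delta,K_u$. By A1 we have $u\le K_u$. So $h$ is $C\alpha$-Lipschitz, $\int u\ge1/K_u$, and $m_{00}\ge\alpha/K_u^2$.

A disc of radius $r\le\sqrt{32}$ centered in $\mathcal A$ covers at least a fraction $r^2/32$ of $\mathcal A$. The expected squared distance from any point of $\mathcal A$ to the nearest of $M_1$ samples is therefore at most $32/M_1$. Hence

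$$\mathbb E\int_{\mathcal A}(h-\tilde h)^2\le C(\alpha^2/M+\sigma^2).$$

Given the first $M_1$ measurements, (5) is unbiased and its summands are independent. It follows that

$$\mathbb E(\hat m_{ij}-m_{ij})^2\le C(\alpha^2M^{-2}+\sigma^2M^{-1}).$$

Put $\delta=\max_{i+j\le n}|\hat m_{ij}-m_{ij}|/m_{00}$. Since $\alpha\ge1$, we get $\mathbb E\delta^2\le C(M^{-2}+\sigma^2M^{-1})$.

Each clipped ratio is within $C\delta$ of $m_{ij}/m_{00}$. This is direct when $\delta\le1/2$, and follows from clipping otherwise. Cumulants are polynomials in these bounded ratios, so $\|\hat\Psi-\Psi(S)\|\le C\delta$.

By Lemma 3, no member of $\mathcal C$ is degenerate. Lemma 4 and (6) give

$$\mathcal E(\hat S,S)\le C\|\Psi(\hat S)-\Psi(S)\|\le2C\|\hat\Psi-\Psi(S)\|.$$

Squaring and taking expectations proves part 1.

#### 2) Lower bound

Here $K\in\mathcal N_2$ and $K\ge4$. Use the construction of Section III-A with case 2 of Lemma 1 and $t=1/(3\sqrt K)$. There are at most $K/4\le\lfloor\sqrt K\rfloor^2$ blocks. They fit in a square of side $5t\sqrt K<2$, which we center at the origin.

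In both configurations the sources are at least $t$ apart. Multiplying the common field by a constant makes both powers at least $1$. So both models satisfy A1 and A2.

Every source of $S$ that is not the center of a $3\times3$ block is at distance at least $t$ from all of $S'$. Thus $\mathcal E(S,S')^2\ge8t^2/9$. Any estimator has the same distribution under the two models. By the triangle inequality, its mean squared error under one of them is at least

$$\frac14\mathcal E(S,S')^2\ge\frac2{81K}>\frac1{41K}.\qquad∎$$
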